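# An Elementary Proof That the Conditional Density Is the Best Weight in Marginal Posterior Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance weighted marginal density estimator (IWMDE) averages a function of posterior draws, and this function depends on a weighting conditional density $w$. Chen (1993, Theorem 2.1) showed that the stationary variance of one summand is smallest when $w$ is the conditional posterior density. We prove this theorem, with no added assumption, by integrating one pointwise identity. The cross term of the identity is a multiple of the difference of two densities, so its integral is $1-1=0$. The proof needs no integral inequality, no conditional expectation and no evaluation of a moment. It also gives the excess variance and the case of equality. A four-cell example shows that the theorem does not extend to the variance of the Markov chain average, even for a two-block Gibbs sampler.

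**Keywords:** Conditional density estimation, Gibbs sampler, Importance weighting, Monte Carlo, Variance reduction.

## 1 Introduction

In a Bayesian analysis, the posterior density of $\theta=(\theta_1,\dots,\theta_k)$ is usually available only up to a constant factor, and it is explored through a Markov chain sample. Write $x=(\theta_1,\dots,\theta_j)$ for the parameters of interest, $y=(\theta_{j+1},\dots,\theta_k)$ for the others, and $\pi(x,y)$ for the posterior density, with the data suppressed. From draws $(X_i,Y_i)$, $1\le i\le n$, one wishes to estimate the marginal density

$$\pi_j(x^*)=\int \pi(x^*,y)\,dy$$

at a given point $x^*$.

The conditional marginal density estimator (CMDE) of Gelfand and Smith (1990) and Gelfand, Smith and Lee (1992) averages $\pi(x^*|Y_i)$. It requires the normalized conditional density. Chen (1993, 1994) removed this requirement with the IWMDE, in which any conditional density $w(x|y)$ may serve as a weight. His main theorem states that the weight $\pi(x|y)$, which returns the CMDE, minimizes the stationary variance of a summand. His proof sets aside the case of infinite variance, evaluates the second moment for the CMDE, and bounds the second moment for a general $w$ by applying the Cauchy–Schwarz inequality to the factorization $w=\sqrt{\pi}\cdot w/\sqrt{\pi}$.

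The shortest earlier argument that we know comes from a parallel problem. Del Moral, Doucet and Jasra (2006, Proposition 1) find the best backward kernel of a sequential Monte Carlo sampler by the variance decomposition formula. In the present setting, their argument identifies the CMDE summand as a conditional expectation of the IWMDE summand, and then invokes the variance reduction of Rao (1945) and Blackwell (1947). Lew, Cusumano-Towner and Mansinghka (2022, Theorem 3) give an exact variance formula for importance weights of this kind.

In this paper, we obtain the theorem directly from the fact that two densities have the same integral. Expanding a square about the optimum is a classical device, and the same orthogonality underlies the Rao–Blackwell argument. Neither the device nor the resulting variance formula is claimed as new. The simplification is that the expansion is made at the level of densities. There the cross term vanishes on inspection, and the other steps of the earlier proofs can be dropped.

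Section 2 defines the estimator and states the theorem. Section 3 expresses the cost of a nonoptimal weight. Section 4 gives an example that marks the limit of the theorem, and Section 5 compares the proofs. The entire proof of the theorem is in Appendix A, and the calculations for the example are in Appendix B.

## 2 Optimality of the Conditional Density

We begin with notation. Let

$$S=\{(x,y):\pi(x,y)>0\},\qquad S_y=\{x:(x,y)\in S\},\qquad m(y)=\int_{S_y}\pi(x,y)\,dx .$$

With posterior probability one, $0<m(y)<\infty$. Weights and posterior expectations involve only such $y$. (When $j=k$, the variable $y$ and the integration over it are omitted.) The symbol $E$ denotes expectation under $\pi$.

A *weighting conditional density* is a measurable function $w(x|y)\ge0$ with

$$\int_{S_y}w(x|y)\,dx=1. \tag{2.1}$$

It may vanish on part of $S_y$. The IWMDE of $\pi_j(x^*)$ is $n^{-1}\sum_{i=1}^n\Pi_w(X_i,Y_i)$, where

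$$\Pi_w(x,y)=w(x|y)\,\frac{\pi(x^*,y)}{\pi(x,y)},\qquad (x,y)\in S. \tag{2.2}$$

The conditional posterior density $w_C(x|y)=\pi(x,y)/m(y)$ satisfies (2.1). Its summand,

$$C=\Pi_{w_C}=\frac{\pi(x^*,y)}{m(y)}, \tag{2.3}$$

is that of the CMDE and does not depend on $x$.

Weights are compared through

$$V_w=E(\Pi_w^2)-\pi_j(x^*)^2, \tag{2.4}$$

which is the definition in Chen (1993, Equation (2.5)). It presupposes that $\pi_j(x^*)$ is finite. Its interpretation as the stationary variance of one summand rests on the unbiasedness of $\Pi_w$, which the proof will not need.

**Theorem 2.1** *For every weighting conditional density $w$,*

$$V_w=V_{w_C}+E\left[(\Pi_w-C)^2\right], \tag{2.5}$$

*where the value $+\infty$ is allowed. In particular,*

$$V_{w_C}\le V_w. \tag{2.6}$$

**Proof:** Given in Appendix A. ∎

Chen's Theorem 2.1 is Inequality (2.6) under the hypothesis $V_{w_C}<\infty$.

## 3 The Cost of a Weighting Conditional Density $w$

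By (2.2) and (2.3), $\Pi_w-C=C\,(w/w_C-1)$ on $S$. Substituting this in (2.5) and using $\pi=m\,w_C$ gives

$$V_w=V_{w_C}+\int C(y)^2\left\{\int_{S_y}\frac{\big(w(x|y)-w_C(x|y)\big)^2}{w_C(x|y)}\,dx\right\}m(y)\,dy, \tag{3.1}$$

with the convention $0\cdot\infty=0$. The quantity in braces is the chi-square divergence of $w$ from $w_C$. Equation (3.1) is the form that the formula of Lew, Cusumano-Towner and Mansinghka (2022) takes for the IWMDE. It quantifies Chen's advice to make $w$ resemble the conditional density, and it shows that resemblance matters most where $C(y)^2m(y)$ is large.

The case of equality can also be read off. If $V_{w_C}<\infty$, then $V_w=V_{w_C}$ if and only if $w=w_C$ almost everywhere on $\{(x,y)\in S:\pi(x^*,y)>0\}$.

## 4 Illustration of the Theorem

Chen's result is sometimes described as a statement about asymptotic variance (Chen 1993, Section 1; Bartoš, Wagenmakers, Marsman and van den Bergh 2026). The quantity $V_w$ is the limit of the sample variance of the summands along an ergodic chain. For independent draws it is also $n$ times the variance of the estimator. The following example shows that for dependent draws the two notions can rank weights in opposite orders.

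### 4.1 A Four-Cell Model

On the square $(-1,1)^2$, let $s=\pm1$ and $t=\pm1$ be the signs of $x$ and $y$, with zero counted as positive. Take

$$\pi(x,y)=\frac{2+st}{8},\qquad x^*=\frac12,$$

so that $\pi_j(x^*)=1/2$. The table defines a weight $w$ and lists the two summands.

| $(s,t)$ | $\pi$ | $w_C$ | $w$ | $C$ | $\Pi_w$ |
|---|---|---|---|---|---|
| $(+,+)$ | $3/8$ | $3/4$ | $2/3$ | $3/4$ | $2/3$ |
| $(-,+)$ | $1/8$ | $1/4$ | $1/3$ | $3/4$ | $1$ |
| $(+,-)$ | $1/8$ | $1/4$ | $0$ | $1/4$ | $0$ |
| $(-,-)$ | $3/8$ | $3/4$ | $1$ | $1/4$ | $1/3$ |

Summing over the four cells gives

$$V_{w_C}=\frac1{16},\qquad E\left[(\Pi_w-C)^2\right]=\frac1{48},\qquad V_w=\frac1{12},$$

in agreement with (2.5).

### 4.2 The Gibbs Sampler

**Proposition 4.1** *In the model of Section 4.1, run the Gibbs sampler from stationarity, drawing $X_i$ given $Y_{i-1}$ and then $Y_i$ given $X_i$. With $w$ as in the table,*

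$$n\,\mathrm{Var}\left(\frac1n\sum_{i=1}^n\Pi_w(X_i,Y_i)\right)=\frac{4}{48}\quad\text{for every } n,$$

*whereas*

$$\lim_{n\to\infty}n\,\mathrm{Var}\left(\frac1n\sum_{i=1}^nC(Y_i)\right)=\frac{5}{48}.$$

**Proof:** Given in Appendix B. ∎

Hence $V_w$ in (2.6) cannot in general be replaced by the variance of the chain average. That conditioning can increase variance along a Markov chain is known from Liu, Wong and Kong (1994) and Geyer (1995); see also the survey of Robert and Roberts (2021). The example shows that this happens within the IWMDE family.

## 5 Discussion

The proof of Theorem 2.1 uses two facts about the estimator: $C$ is free of $x$, and $w$ and $w_C$ both integrate to one. Its only analytic tools are linearity of the integral and Tonelli's theorem, which the earlier proofs also use.

Compared with Chen's proof, it has no division into cases, no evaluation of the second moment of the CMDE, and no Cauchy–Schwarz step with a factorization to be found.

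Compared with the Rao–Blackwell argument, the saving is smaller, because that argument is already short. It has two parts: a calculation showing that $E(\Pi_w|Y)=C$, and an appeal to the variance decomposition formula or to the conditional Jensen inequality. The desired inequality comes from the quoted result, which has a proof of its own. Appendix A replaces both parts by a single identity and quotes neither result.

Finally, the proof uses no special property of Lebesgue measure. It holds for densities with respect to any product of $\sigma$-finite measures, and so covers discrete and mixed parameters.

## Appendix A: Proof of Theorem 2.1

**Proof:** By (2.2), $(\Pi_w-C)\,\pi=\pi(x^*,y)\,(w-w_C)$ on $S$. Squaring $\Pi_w=C+(\Pi_w-C)$ and multiplying by $\pi=\pi(x,y)$ therefore gives

$$\Pi_w^2\,\pi\;=\;C^2\,\pi\;+\;(\Pi_w-C)^2\,\pi\;+\;2C\,\pi(x^*,y)\,(w-w_C). \tag{A.1}$$

Integrate over $x\in S_y$. The factor $2C\,\pi(x^*,y)$ is finite and free of $x$, so by (2.1) the last term is integrable, with integral $2C\,\pi(x^*,y)(1-1)=0$. The other three terms are nonnegative, and integrating them over $y$ yields

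$$E(\Pi_w^2)=E(C^2)+E\left[(\Pi_w-C)^2\right].$$

Subtracting $\pi_j(x^*)^2$ from both sides gives (2.5). ∎

## Appendix B: Proof of Proposition 4.1

**Proof:** The table shows that

$$\Pi_w=\frac12+\frac{2t-s}{6},\qquad C=\frac12+\frac t4 .$$

Let $s_i$ and $t_i$ be the signs of $X_i$ and $Y_i$. Given all earlier draws, each sign in the sequence $t_0,s_1,t_1,s_2,\dots$ agrees with its predecessor with probability $3/4$. Its conditional mean is therefore half its predecessor.

In particular, $2t_i-s_i$ has mean zero given all draws up to and including $X_i$. The summands $\Pi_w(X_i,Y_i)$ are thus uncorrelated, and each has variance $1/12$. This proves the first assertion.

The same halving rule gives $E(t_it_{i+l})=4^{-l}$ for $l\ge0$. Since $E(t_i)=0$,

$$n\,\mathrm{Var}\left(\frac1n\sum_{i=1}^nC(Y_i)\right)=\frac1{16}\left\{1+2\sum_{l=1}^{n-1}\left(1-\frac ln\right)4^{-l}\right\}\longrightarrow\frac1{16}\cdot\frac53=\frac5{48}.$$

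This proves the second assertion. ∎
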